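# An Iterated-Logarithm Trade-off between Privacy Budget and Rank Width for Median Randomization Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomization interval (RI) tells an analyst where the true median lies after a differentially private (DP) release. PostRI spends $\epsilon_1$ on the exponential mechanism and $\epsilon_2\le\epsilon_1\le1$ on the RI. Over a domain of size $N$, its rank width grows like $\log N/\epsilon_2$. We determine how far this can be improved under pure DP, keeping the same estimate and the same total budget. Let $k\ge1$ be the least number of logarithms that bring $N$ down to $1+(\epsilon_2/\epsilon_1)\log N$. The optimal rank width is $\Theta(k\log N/\epsilon_1)$ whenever $\epsilon_2\ge\epsilon_1\log^*N/\log N$. For smaller $\epsilon_2$, we determine it within a factor $O(\log^*N)$. These bounds hold for large $N$, $n\le N/2$ distinct records and failure probability in $[1/N,1/2]$, as long as they stay below $\min\{n/4,N^{1/5}\}$.

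## 1 Introduction

The noise in a private median depends on the data, so an interval describing it must also be computed privately. Sun et al. [15] spend the whole budget on an interval and report its midpoint. Humphries et al. [12] propose PostRI, which keeps the standard exponential mechanism as the estimate and pays for the interval separately.

This payment can be expensive. Fix $\epsilon$, let $t=\lceil3\ln N/\epsilon\rceil$ and $2t\le n\le N/2$, and put the records in the first $n/2+t$ and the last $n/2-t$ positions of the domain. With budget $\epsilon$, the empty stretch has weight $O(N^{-1/2})$ and the typical error is $O(1/\epsilon)$. With PostRI's default of $\epsilon/2$, the stretch has weight $\Omega(N^{1/4})$ and the typical error is $\Omega(N)$. Giving the RI only a $1/\log N$ share of the budget avoids this, but widens PostRI's interval by a factor of order $\log N$.

We ask how much budget the RI really needs. We measure an interval by its *rank width*, the number of records it spans, as in the theoretical comparison of [12, Appendix B].

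We introduce SlackRI, which leaves the estimate unchanged and reuses privacy loss that the exponential mechanism does not incur. We then prove lower bounds for every mechanism with that estimate. Table 1 lists the consequences.

| $\epsilon_2/\epsilon_1$ | Any $\epsilon_2$-DP second stage, as in PostRI | Optimal rank width |
|---|---|---|
| $\frac{\log\log N}{\log N}$ | $\Omega\big(\frac{\log^2N}{\epsilon_1\log\log N}\big)$ | $\Theta\big(\frac{\log N}{\epsilon_1}\big)$ |
| $\frac{\log^*N}{\log N}$ | $\Omega\big(\frac{\log^2N}{\epsilon_1\log^*N}\big)$ | $\Theta\big(\frac{\log N\,\log^*N}{\epsilon_1}\big)$ |
| $0$ | $\Omega(\min\{n,N^{1/5}\})$ | $\Omega(\min\{n,N^{1/5}\})$ |

*Table 1: Rank width for large $N$, $n\le N/2$, $\epsilon_1\le 1$ and failure probability in $[1/N,1/2]$, when $\min\{n/4,N^{1/5}\}\ge\log^2N/\epsilon_1$.*

Thus a vanishing share of the budget buys a width of optimal order, which sequential composition cannot achieve. The limit of this improvement involves $\log^*N$, a quantity usually associated with approximate DP. We also give a tight bound when the estimate is only required to be nearly as accurate as the exponential mechanism. Our results are asymptotic, and we claim no gain at the domain sizes tested in [12].

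## 2 Background

Two datasets, or multisets of equal size, are *neighbours* if they differ by at most one replacement.

**Definition 1 (Differential Privacy [8]).** A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]$ for all neighbours $D,D'$ and all events $E$.

The domain is $\{0,\dots,N-1\}$. As in [12], records are distinct: $D=\{x_1<\dots<x_n\}$. We take $n$ even and call $m=x_{n/2}$ the median. The rank $R(D,y)$ counts the records that are at most $y$, and $\mathrm{err}(D,y)=|R(D,y)-n/2|$.

**Definition 2 (Exponential Mechanism [14]).** $\mathrm{EM}_\epsilon(D)$ outputs $y$ with probability proportional to the *weight* $\exp(-\epsilon\,\mathrm{err}(D,y)/2)$.

We write $\log x=\max\{1,\log_2x\}$ and $\log^{(j)}$ for its $j$-th iterate. The least $j$ with $\log^{(j)}N=1$ is $\log^*N$. For $x\ge1$, let
$$k(x)=\min\{j\ge1:\log^{(j)}N\le x\}.$$
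All implied constants are absolute.

### 2.1 Problem Setup

**Definition 3 (Rank Width).** A mechanism that outputs $(l,o,u)$ has rank width $W$ with failure probability $\beta$ if, on every $D$, with probability at least $1-\beta$,
$$l\le m\le u\qquad\text{and}\qquad R(D,u)-R(D,l)\le W.$$
Let $W^*(\epsilon_1,\epsilon_2)$ be the least rank width of an $(\epsilon_1+\epsilon_2)$-DP mechanism with $o\sim\mathrm{EM}_{\epsilon_1}(D)$.

Throughout, $0\le\epsilon_2\le\epsilon_1\le1$ and $a=\epsilon_1/2>0$.

Rank width constrains both endpoints, as the guarantee of [15] does. PostRI's utility function controls only the side of $o$ that spans fewer records, at $O(\log(N/\beta)/\epsilon_2)$. Our upper bound improves on that one-sided guarantee too. Our lower bounds are for Definition 3.

## 3 SlackRI

### 3.1 Median Mechanism

We draw $o\sim\mathrm{EM}_{\epsilon_1}(D)$. The normalizer $Z(D)=\sum_ye^{-a\,\mathrm{err}(D,y)}$ lies in $[1,N]$. For an ordered pair of neighbours, define the *slack*
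$$\sigma=a+\ln Z(D)-\ln Z(D')\in[0,\epsilon_1].$$
For every $y$,
$$\frac{\Pr_D[o=y]}{\Pr_{D'}[o=y]}\le e^a\,\frac{Z(D')}{Z(D)}=e^{\epsilon_1-\sigma}.\tag{1}$$
On this pair, the RI may therefore incur privacy loss $\sigma+\epsilon_2$.

#### 3.1.1 Median Utility

Call an estimate $o$ *$(\epsilon,A)$-accurate* if, for all $D$ and $t$,
$$\Pr[\mathrm{err}(D,o)\ge t]\le A\Pr[\mathrm{err}(D,\mathrm{EM}_\epsilon(D))\ge t]+1/N.$$

**Claim 1.** $\mathrm{EM}_{\epsilon_1}$ is $(\epsilon_1+\epsilon_2,\,N^{2\epsilon_2/\epsilon_1})$-accurate.

The proof is in Appendix B. The claim identifies $(\epsilon_2/\epsilon_1)\log N$ as a natural measure of what the RI takes from the estimate.

### 3.2 RI Mechanism Design

It suffices to solve the following problem on each side of the median.

> **Endpoint Problem:** Given a window $S$ of consecutive records, output a point of $[\min S,\max S]$ with probability $1-\beta/2$ and privacy loss at most $(\sigma+\epsilon_2)/2$.

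The slack can be almost zero on a single pair. However, $\ln Z$ has range at most $\ln N$, so the slack cannot stay small along a long sequence of replacements. We will use it to suppress the bulk of the domain, leaving $\epsilon_2$ to pay for a choice among a few candidates. The candidates come from the next lemma, a deterministic version of the TreeLog recursion [13, 4].

**Lemma 3.1.** Let $j\ge0$ and $K\ge1$ be integers. To each multiset $S$ of $(6j+2)K$ domain points one can assign a score $f_S:\{0,\dots,N-1\}\to[0,K]$ such that:

1. $|f_S(z)-f_{S'}(z)|\le1$ for neighbours $S,S'$;
2. $f_S(z)>0$ only if $\min S\le z\le\max S$;
3. $f_S(z)=K$ for some $z$;
4. at most $\Lambda=20\cdot3^j\log^{(j)}N$ points have positive score.

SlackRI takes $\epsilon_2>0$ and a depth $j\ge1$, and sets
$$p=\ln(2\Lambda),\quad\theta=\ln\frac{2N^{3/2}}\beta,\quad K=\Big\lceil\frac{4\theta}{\epsilon_1}+\frac{16p}{\epsilon_2}\Big\rceil,\quad s=(6j+2)K.$$
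If $n<2s$, it returns the whole domain as the RI. Otherwise it draws $l$ using the window $S=\{x_{n/2-s+1},\dots,x_{n/2}\}$, and $u$ using $S=\{x_{n/2+1},\dots,x_{n/2+s}\}$. Each draw selects $z$ with probability proportional to $F(t_z)$, where
$$t_z=\frac{a f_S(z)+\ln Z(D)}2-\theta,\qquad F(t)=\begin{cases}e^t&t\le0,\\(1+t/p)^p&t\ge0.\end{cases}\tag{2}$$
The three outputs are independent given $D$.

The term $\ln Z(D)$ ensures that no $F(t_z)$ changes faster than the slack allows. The polynomial branch of $F$ keeps the sum $\sum_zF(t_z)$ stable.

**Theorem 3.2.** SlackRI is $(\epsilon_1+\epsilon_2)$-DP and uses $\mathrm{poly}(n,\log N,j)$ operations on reals. For every $\beta\in(0,1)$, it has rank width
$$2s=O\left(j\left(\frac{\log(N/\beta)}{\epsilon_1}+\frac{j+\log^{(j+1)}N}{\epsilon_2}\right)\right).$$

Appendices A.1 and A.2 prove these two results.

### 3.3 Hyperparameter Selection

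Depth $j=1$ already gives width $O(\log(N/\beta)/\epsilon_1+\log\log N/\epsilon_2)$. Each further level applies one more logarithm, but enlarges the window. For $\beta\ge1/N$, we choose
$$j=k:=k\big(1+(\epsilon_2/\epsilon_1)\log N\big).$$
Since $\log^{(k+1)}N\le1+(\epsilon_2/\epsilon_1)\log N$, the width is then
$$O\big(k\log N/\epsilon_1+k^2/\epsilon_2\big).\tag{3}$$

## 4 Lower Bounds

In this section $N$ exceeds an absolute constant, $n\le N/2$, $\beta\le1/2$, and $n_0=\lfloor\min\{n/4,N^{1/5}\}\rfloor$.

**Theorem 4.1.** Let $n_0\ge\ln N/\epsilon_1$, and consider an $(\epsilon_1+\epsilon_2)$-DP mechanism of rank width $W$. Read $1/0$ as $\infty$.

**(a)** If $o$ is $(\epsilon_1,A)$-accurate with $1\le A\le N^{1/10}$, then
$$W=\Omega\big(\min\{n_0,\;k(x)\log N/\epsilon_1\}\big),\quad\text{where }x=\log A+(\epsilon_2/\epsilon_1)\log N.$$

**(b)** If $o\sim\mathrm{EM}_{\epsilon_1}(D)$, then $W=\Omega(\min\{n_0,\log^*N/\epsilon_2\})$.

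**(c)** If $o\sim\mathrm{EM}_{\epsilon_1}(D)$ and the computation of $(l,u)$ is $\epsilon_2$-DP for each fixed $o$, then $W=\Omega(\min\{n_0,\log N/\epsilon_2\})$.

The proof, in Appendix A.3, builds datasets on which the estimate uses essentially all of $\epsilon_1$ for $\Theta(\log N/\epsilon_1)$ consecutive replacements. These replacements can insert a block of records at any of about $\sqrt N$ locations, leaving only $\epsilon_2$ with which to find it. A Ramsey argument then shows that the interval must span many blocks.

**Corollary 4.2.** Let $\beta\ge1/N$, $\epsilon_2>0$ and $n_0\ge k\log N/\epsilon_1+\log^*N/\epsilon_2$, with $k$ as in Section 3.3. Then
$$\Omega\Big(\frac{k\log N}{\epsilon_1}+\frac{\log^*N}{\epsilon_2}\Big)\le W^*(\epsilon_1,\epsilon_2)\le O\Big(\frac{k\log N}{\epsilon_1}+\frac{k^2}{\epsilon_2}\Big).$$
The two sides are within a factor $O(\log^*N)$. If $\epsilon_2\ge\epsilon_1\log^*N/\log N$, then $W^*=\Theta(k\log N/\epsilon_1)$.

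Changing the estimator does not avoid the iterated logarithm.

**Corollary 4.3.** Let $\beta\ge1/N$, $\epsilon\le1$, $2^{\log^*N}\le A\le N^{1/10}$ and $n_0\ge k(\log A)\log N/\epsilon$. Among all $\epsilon$-DP mechanisms with an $(\epsilon,A)$-accurate estimate, the least rank width is $\Theta(k(\log A)\log N/\epsilon)$.

Appendix B derives both corollaries.

## 5 Concluding Remarks

Accounting for the estimate and the interval jointly reduces the RI's share of the budget from a constant to $\log^{(j)}N/\log N$, for any fixed $j$, without changing the order of its rank width. Under the assumptions of Corollary 4.2, a share that is eventually below all of these does not suffice. We leave open the gap of $O(\log^*N)$ for $\epsilon_2<\epsilon_1\log^*N/\log N$. Our lower bounds do not address an interval's numerical length.

## References

1. N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
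2. A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. RANDOM 2013.
3. M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
4. E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.
5. Z. Ding, Y. Wang, Y. Xiao, G. Wang, D. Zhang, D. Kifer. Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms. arXiv:2012.01592.
6. J. Dong, D. Durfee, R. Rogers. Optimal differential privacy composition for exponential mechanisms and the cost of adaptivity. arXiv:1909.13830.
7. D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS 2019.
8. C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
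9. A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. NeurIPS 2020.
10. P. Erdős, R. Rado. Combinatorial theorems on classifications of subsets of a given set. Proc. London Math. Soc., 1952.
11. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
12. T. Humphries, T. Li, S. Zhang, K. Knopf, X. He. Interpreting the error of differentially private median queries through randomization intervals. arXiv:2604.07581.
13. H. Kaplan, K. Ligett, Y. Mansour, M. Naor, U. Stemmer. Privately learning thresholds: closing the exponential gap. COLT 2020.
14. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
15. D. Sun, W. Dong, K. Yi. Confidence intervals for private query processing. PVLDB 17(3), 2023.

## A Proofs

Deleting the minimum from each of two neighbouring multisets $C+x$ and $C+x'$ leaves neighbours. This is clear if both deletions come from $C$ or neither does. Otherwise, up to symmetry, the results are $C$ and $C-\min C+x'$. The same holds for maxima. Hence *trimming* a fixed number of elements from either end preserves the neighbour relation.

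### A.1 Proof of Lemma 3.1

Let $\mathrm{dep}_S(z)=\min\{\#\{x\in S:x\le z\},\#\{x\in S:x\ge z\}\}$. We use induction on $j$, over all domain sizes. For $j=0$, take $f_S=\min\{K,\mathrm{dep}_S\}$.

For $j\ge1$, trim $K$ elements from each end of $S$ to obtain $S^\circ$, of size $6jK$. Place the domain, in order, at the leaves of a complete binary tree with levels $0,\dots,h$, where $h=\lceil\log_2N\rceil$. Define the following.

- $c(v)$ counts the elements of $S^\circ$ under node $v$, and $c_d$ is the largest count at level $d$.
- $\mathrm{bal}(v)$ is the smaller count among the two children of $v$, or $0$ at a leaf. Let $\Gamma=\max_v\mathrm{bal}(v)$.
- The *marks* of $v$ are its first leaf, its last leaf and, if $v$ is internal, the last leaf of its left child.
- $T$ is the multiset on $\{0,\dots,h\}$ having exactly $(c_d-4K)_+$ elements that are at least $d$, for each $d$.

The sequence $c_d$ is nonincreasing, so $T$ exists. Its size is $(6(j-1)+2)K$, so $f_T$ is defined by induction. Set
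$$H(v)=\max\Big\{0,\ \mathrm{bal}(v)-K,\ \min\{3K-\Gamma,\ c(v)-3K,\ f_T(\mathrm{level}(v))\}\Big\},$$
$$f_S(z)=\min\Big\{K,\ \mathrm{dep}_S(z),\ \max_{v:\,z\text{ is a mark of }v}H(v)\Big\}.$$
Property 2 is immediate.

*Property 1.* Between neighbours $S,S'$, each of $\mathrm{dep}$, $c$, $\mathrm{bal}$ and $\Gamma$ changes by at most one. If $\Gamma\ge3K$ for both, the inner minimum in $H$ is nonpositive for both, and we are done.

Otherwise, say $\Gamma<3K$ for $S$. The nodes of count at least $3K$ for $S$ then lie on one root-to-leaf path $\pi$, since the lowest common ancestor of two incomparable ones would have $\mathrm{bal}\ge3K$. This path contains every node whose count exceeds $4K$ for either multiset.

Map each domain point to the level of its lowest ancestor on $\pi$. For both multisets, $T$ is the image of the trimmed multiset under this same map, with its $4K$ largest elements deleted. The two versions of $T$ are therefore neighbours, and induction applies.

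*Property 3.* Every point of $[\min S^\circ,\max S^\circ]$ has $\mathrm{dep}_S\ge K$. So it suffices to find a node with $H(v)\ge K$ and a mark in this range.

If $\Gamma\ge2K$, take a node attaining $\Gamma$, with its middle mark. Otherwise, choose $d$ with $f_T(d)=K$ and a node $v$ at level $d$ attaining $c_d$. Since $d\le\max T$, we have $c(v)>4K$, so $H(v)\ge K$. There are three cases.

- If $v$ is a leaf, its mark belongs to $S^\circ$.
- If some element of $S^\circ$ is not under $v$, the first or last leaf of $v$ lies in the range.
- Otherwise $v$ is internal and holds all of $S^\circ$. Since $d\ge\min T$, we have $c_{d+1}<|S^\circ|$. Both children are then occupied, and the middle mark lies in the range.

*Property 4.* The nodes of count above $K$ form a subtree with at most $6j$ leaves. A node with $\mathrm{bal}>K$ is a branching node of this subtree, so there are at most $6j$ of them.

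A node with positive inner minimum has $c(v)>3K>\Gamma$. There is at most one such node per level, and that level is in the support of $f_T$.

The worst-case support size thus satisfies $\Lambda_j(N)\le18j+3\Lambda_{j-1}(h+1)$, with $\Lambda_0(N)\le N$. Adding $9j+13.5$ to both sides and iterating gives $\Lambda_j(N)\le3^j(N_j+14)$, where $N_0=N$ and $N_{i+1}=\lceil\log_2N_i\rceil+1$. By induction $N_i\le\log^{(i)}N+5$, which proves the bound. ∎

### A.2 Proof of Theorem 3.2

The case $n<2s$ is trivial, so assume $n\ge2s$. Fix one endpoint and let $V=\sum_zF(t_z)$. By property 3, some $z$ has
$$t_z\ge t^*:=aK/2-\theta\ge8ap/\epsilon_2\ge4p.$$
Points of score zero have $t_z\le\frac12\ln N-\theta<0$, so they contribute at most $\beta/2$ to $V$.

*Correctness.* Since $V\ge1$, each endpoint has positive score with probability at least $1-\beta/2$. It then lies in the range of its window. A union bound gives $l\le m\le u$ and $R(D,u)-R(D,l)\le2s$ with probability at least $1-\beta$.

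*Privacy.* Neighbouring datasets have neighbouring windows. Use primes for quantities on $D'$. By property 1,
$$t_z-t'_z\le\sigma/2\qquad\text{and}\qquad|t_z-t'_z|\le a.$$
The function $\ln F$ is increasing and 1-Lipschitz, and $\sigma\ge0$. Hence $F(t_z)\le e^{\sigma/2}F(t'_z)$.

To compare $V$ with $V'$, move the vector $(t_z)$ linearly to $(t'_z)$ in unit time. Throughout the motion,
$$V^{1/p}\ge1+(t^*-a)/p\ge t^*/p\ge1.$$
Write $\dot F$ for the derivative of $F$. Points of score zero on both datasets contribute at most $1$ to $\sum_z\dot F(t_z)$. There are at most $2\Lambda$ other points, and $\dot F\le F^{1-1/p}$ everywhere. Hölder's inequality gives
$$\sum_z\dot F(t_z)\le1+(2\Lambda)^{1/p}V^{1-1/p}\le4V^{1-1/p}.$$
So $\ln V$ changes at rate at most $4aV^{-1/p}\le4ap/t^*\le\epsilon_2/2$.

Each endpoint therefore has likelihood ratio at most $e^{(\sigma+\epsilon_2)/2}$. Multiplying the two ratios by (1) gives $e^{\epsilon_1+\epsilon_2}$.

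*Running time.* Only occupied tree nodes can have $H>0$, and all points of score zero share one value of $F(t_z)$. Both $Z$ and $o$ are computed by grouping the domain by rank. ∎

### A.3 Proof of Theorem 4.1

We may assume that $W$ is an integer with $W\le c\,n_0$, for a small absolute constant $c\le1/2$. In parts (b) and (c), set $A=1$.

#### The datasets

Let $L=\lfloor\ln N/(4\epsilon_1)\rfloor$ and $M=\lfloor\sqrt N\rfloor$. Then $2L\le n_0/2$ and $N^{1/4}/e\le e^{\epsilon_1L}\le N^{1/4}$. Divide the domain, from left to right, into:

1. a *left store* of $n/2$ positions;
2. $M$ *slots* of $n_0$ positions each;
3. a gap $Y$ of $\lceil20ANe^{-\epsilon_1L}\rceil$ positions;
4. a *wall* of $2L$ positions;
5. a gap $G$, which takes all the remaining positions;
6. a *right store* of $n/2$ positions.

For large $N$, we have $N/3\le|G|\le N$. Put $\gamma=|G|e^{-\epsilon_1L}\ge N^{3/4}/3$ and $\rho=|Y|/\gamma\in[20A,61A]$. Let $\mathrm{slot}(l)$ be the index of the slot containing $l$, or $\bot$ if there is none.

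Let $S$ be a set of at most $n_0$ slot positions, and let $0\le t\le2L$. The dataset $D(S,t)$ consists of $S$, the wall, the first $n/2-t-|S|$ positions of the left store, and the last $n/2+t-2L$ positions of the right store. Two facts follow from the definition.

**(F1)** If $S\subseteq S'$ and $|S'\setminus S|\le d\le2L-t$, then $D(S',t)$ and $D(S,t+d)$ differ by $d$ replacements.

**(F2)** If $|S|>W$, a successful output on $D(S,0)$ has $\min S\le l\le\max S$. Indeed, $m=\max S$, and $l$ has rank at least $n/2-W>n/2-|S|$.

Under $\mathrm{EM}_{\epsilon_1}(D(S,t))$, the gap $Y$ has total weight $\rho\gamma e^{-at}$ and $G$ has total weight $\gamma e^{at}$. The other positions are of three kinds.

- At most $(M+2)n_0$ empty positions lie to the left of $Y$, each of weight at most $e^{-at}$.
- Occupied positions have distinct ranks, so their total weight is at most $1+2/a\le n_0$.
- The right store has at most $n_0$ empty positions.

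Together these weigh at most $5N^{0.7}e^{-at}\le\gamma e^{-at}$. This gives three facts about $\mathrm{EM}_{\epsilon_1}$.

**(F3)** At $t=0$, the gap $Y$ has rank error zero, and $\Pr[o\notin Y]\le2/\rho\le1/(10A)$.

**(F4)** At $t=2L$, the gap $G$ has rank error zero, and $\Pr[o\notin G]\le62Ae^{-2\epsilon_1L}$.

**(F5)** For all $t$, $\ \rho^{-1}e^{\epsilon_1t}\Pr[o\in Y]=\gamma e^{at}/Z\in[1-62Ae^{-\epsilon_1t},\,1]$.

#### Packing, and part (c)

Let $S$ be the first $W+1$ positions of slot $z$. Then $D(S,0)$ is $W+1$ replacements away from $D(\emptyset,0)$. By (F2) and group privacy, summing over $z$ gives $M/2\le e^{2\epsilon_1(W+1)}$. Hence in all three parts,
$$W=\Omega(L).\tag{4}$$

In part (c), $o$ is uniform on $Y$ given $o\in Y$. By (F2) and (F3), the average over $y\in Y$ of $\Pr[\mathrm{slot}(l)=z\mid o=y]$ is at least $0.4$ on $D(S,0)$. It is therefore at least $0.4e^{-\epsilon_2(W+1)}$ on $D(\emptyset,0)$. Summing over $z$ gives $\epsilon_2(W+1)\ge\ln(0.4M)$, which proves (c).

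#### A Ramsey lemma

We use the Erdős–Rado theorem [10], in the form stated in [1]. Let $s>t\ge2$, and colour the $t$-subsets of an $M$-set with $q\ge2$ colours. If $\log^{(t-1)}M\ge3sq\log q$, then some $s$-set has all its $t$-subsets of one colour.

**Lemma A.1.** Let $\alpha=1/1000$. There is a constant $C$ with the following property. Let $b,r\ge1$ be integers with $\log^{(b+1)}N\ge r2^{Cb^2}$. For each $z=(z_1<\dots<z_b)$ in $\{1,\dots,M\}$, let $Q_z$ be a measure of total mass at most $1$ with $Q_z([z_1,z_b])\ge\alpha$.

Then there are sets $X_1<\dots<X_b$, each of size $r$, and pairwise disjoint intervals $I_x$ indexed by their elements, such that
$$\sum_{i=1}^bQ_z(I_{z_i})\ge\alpha/2\quad\text{for all }z\in X_1\times\dots\times X_b.\tag{5}$$

*Proof.* Let $\eta=\alpha/(2b)$. Colour $y=\{y_0<\dots<y_b\}$ by the vector
$$\big(\lfloor Q_{y\setminus y_i}([1,y_i])/\eta\rfloor\big)_{i=0}^b.$$
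There are at most $(2000b+1)^{b+1}$ colours, and $M\ge\log N$. So for large $C$ there is a monochromatic set of size $3br$.

Split this set into consecutive triples $x^-<x<x^+$, and put $I_x=[x^-,x^+]$. Let $X_1,\dots,X_b$ be consecutive groups of $r$ middle elements.

For $z\in\prod_iX_i$ and $i<b$, the sets $z\cup\{z_i^+\}$ and $z\cup\{z_{i+1}^-\}$ have the same colour. Comparing their $i$-th entries gives $Q_z((z_i^+,z_{i+1}^-])<\eta$. Removing these $b-1$ stretches from $[z_1,z_b]$ proves (5). ∎

#### Part (a)

Let $b=\lceil(W+1)/(2L)\rceil$, which is $O(W/L)$ by (4). For $z=(z_1<\dots<z_b)$, let $S_z$ consist of the first $2L$ positions of each slot $z_i$. Then $W<|S_z|\le n_0$. Define
$$Q_z(E)=\Pr_{D(S_z,0)}[o\text{ is left of the wall},\ \mathrm{slot}(l)\in E].$$
At $t=0$, every position from the wall onwards has positive rank error. Accuracy and (F3) show that $o$ lands there with probability at most $1/10+1/N$. With (F2), this gives $Q_z([z_1,z_b])\ge1/4$.

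For each $i$, (F1) gives
$$Q_z(E)\le e^{2(\epsilon_1+\epsilon_2)L}\Pr_{D(S_{z\setminus z_i},2L)}[o\text{ is left of the wall},\ \mathrm{slot}(l)\in E].$$
The right side is a measure in $E$ that does not depend on $z_i$. At $t=2L$, every position left of the wall has positive rank error. By accuracy, (F4) and $1/N\le e^{-2\epsilon_1L}$, this measure has total mass at most $\Phi=63A^2e^{2\epsilon_2L}$.

Suppose Lemma A.1 applied with $r=\lfloor2b\Phi/\alpha\rfloor+1$. Its intervals are disjoint, so the average of $Q_z(I_{z_i})$ over $z_i\in X_i$ would be at most $\Phi/r$. Averaging (5) would give $\alpha/2\le b\Phi/r$, which is false.

Hence $\log^{(b+1)}N<r2^{Cb^2}$, and so
$$\log^{(b+2)}N=O(b^2+x).$$
If $b^2\le x$, then $O(1)$ further logarithms bring this down to at most $x$. Otherwise, $O(b)$ further logarithms bring it down to $1$. In both cases $k(x)=O(b)$, so $W=\Omega(k(x)L)$.

#### Part (b)

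Here $x=1+(\epsilon_2/\epsilon_1)\log N$, and $\log^*N\le k(x)+x\le2xk(x)$. If $\epsilon_2L>1$, then $x=O(\epsilon_2L)$, and (b) follows from (a).

So assume $\epsilon_2L\le1$. Then $x=O(1)$, and (a) gives $W=\Omega(L\log^*N)$. Put
$$b=\lfloor\tfrac12\log^*N\rfloor,\qquad B=\lceil2(W+1)/(bL)\rceil.$$
We have $(bB+1)L=O(W)$, which is at most $n_0$ when $c$ is small.

Define measures on $\{1,\dots,M,\bot\}$ by
$$\nu_{S,t}(E)=\rho^{-1}e^{\epsilon_1t}\Pr_{D(S,t)}[o\in Y,\ \mathrm{slot}(l)\in E].$$
By (F5), each has mass at most $1$, and $\nu_{S,L}$ has mass at least $1-170N^{-1/4}$. By (F1), whenever $S\subseteq S'$, $|S'\setminus S|\le L$ and $t\in\{0,L\}$,
$$\nu_{S',t}\le e^{\epsilon_2L}\,\nu_{S,t+L}.\tag{6}$$

For an integer vector $w$, let $S(z,w)$ consist of the first $w_iL$ positions of each slot $z_i$. Draw $w$ uniformly from $\{0,\dots,B\}^b$, and set $Q_z=\mathbb E_w\,\nu_{S(z,w),L}$.

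By symmetry, $|S(z,w)|\ge bBL/2>W$ with probability at least $1/2$. Then (F2), (F3) and (6) give
$$Q_z([z_1,z_b])\ge\frac12\cdot\frac{0.4}{61e}>\alpha.$$
Take $r=4b/\alpha$. Since $\log^*(\log^{(b+1)}N)\ge b-1$, Lemma A.1 applies for large $N$.

Fix $z\in\prod_iX_i$, let $e_i$ be the $i$-th unit vector, and write
$$\phi_i(w)=\nu_{S(z,w),L}(I_{z_i}),\qquad\Delta_i(w)=\big(\phi_i(w+e_i)-\phi_i(w)\big)_+.$$
By (6), the single measure $\mu=e^{\epsilon_2L}\nu_{S(z,w),2L}$ dominates $\nu_{S(z,w),L}$ and all $b$ measures $\nu_{S(z,w+e_i),L}$. The intervals are disjoint, so
$$\sum_i\Delta_i(w)\le\sum_i(\mu-\nu_{S(z,w),L})(I_{z_i})\le2\epsilon_2L+170N^{-1/4}.\tag{7}$$

Telescoping along coordinate $i$ gives
$$Q_z(I_{z_i})\le\mathbb E[\phi_i(w)\mid w_i=0]+(B+1)\,\mathbb E\,\Delta_i(w).$$
When $w_i=0$, the dataset does not depend on $z_i$. The first term therefore averages to at most $1/r$ over $z_i\in X_i$. Sum over $i$, average over $z$, and apply (5) and (7):
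$$\frac\alpha2\le\frac\alpha4+(B+1)\big(2\epsilon_2L+170N^{-1/4}\big).$$
Since $B\le N^{1/5}$, this forces $\epsilon_2BL=\Omega(1)$.

If $\epsilon_2=0$, this is a contradiction, so $W>c\,n_0$. Otherwise, $W=\Omega(bBL)=\Omega(\log^*N/\epsilon_2)$. ∎

## B Utility Analysis

*Proof of Claim 1.* Raising the budget lowers the normalizer. So a point of rank error $t$ is at most $e^{\epsilon_2t/2}$ times as likely under $\mathrm{EM}_{\epsilon_1}$ as under $\mathrm{EM}_{\epsilon_1+\epsilon_2}$. For $t\le4\ln N/\epsilon_1$, this factor is at most $N^{2\epsilon_2/\epsilon_1}$. All other points have total probability at most $N\cdot N^{-2}$ under $\mathrm{EM}_{\epsilon_1}$. ∎

*Proof of Corollary 4.2.* The upper bound is (3). The lower bound combines Theorem 4.1(a), with $A=1$, and Theorem 4.1(b). The last two statements follow from $k\le\log^*N$. ∎

*Proof of Corollary 4.3.* For the lower bound, apply Theorem 4.1(a) with $\epsilon_1=\epsilon$ and $\epsilon_2=0$.

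For the upper bound, split $\epsilon$ so that $\epsilon_2/\epsilon_1=\log A/(2\log N)$, and run SlackRI with $j=k(\log A)$. By Claim 1, its estimate is $(\epsilon,A)$-accurate. Since $j+\log^{(j+1)}N\le2\log A$, Theorem 3.2 gives width $O(j\log N/\epsilon)$. ∎

## C Related Work

The closest work is that of Sun et al. [15] and Humphries et al. [12]. The former achieves rank width $O(\log(N/\beta)/\epsilon)$, but does not preserve the exponential mechanism's estimate. The latter preserves it, and optimizes the budget split within sequential composition. We know of no earlier lower bound for an RI attached to a prescribed estimate.

Inequality (1) is an instance of the bounded range property of Durfee and Rogers [7]. They and Dong et al. [6] use this property to improve composition bounds under approximate DP. We instead tailor the second mechanism to the normalizer of the first, and remain within pure DP. Ding et al. [5] also extract more from the exponential mechanism, by releasing a noisy utility gap at no cost.

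The Endpoint Problem is a form of the interior point problem of Bun et al. [3]. Under approximate DP, its dependence on $N$ is $\log^*N$, up to lower-order factors [3, 1, 4]. Those algorithms do not satisfy pure DP. Those lower bounds, applied at the total budget, are weaker than the $\log N/\epsilon$ given by a packing argument [11], whereas our lower bound multiplies the two quantities.

The heavy path, the balance test and the trimming in Lemma 3.1 come from [13, 4]. Our addition is to combine them into one score of sensitivity one and small support. Selecting among few positive scores resembles the choosing mechanism of Beimel et al. [2], with the slack in the role of their $\delta$. Polynomial selection weights appear in [9]. The colouring in Lemma A.1 is adapted from Alon et al. [1].
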